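# Where ReLU and Truncated ReLU Coincide: GNN-Style Computation on Hereditary Graph Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over all graphs, graph neural networks (GNNs) with ReLU are known to be more expressive than GNNs with eventually constant activations and linear layers. We determine exactly the hereditary graph classes on which this gap exists. For Boolean queries, it vanishes if and only if the graphs of the class have locally one of three shapes: a near-clique, a near-biclique, or a brush. In that case ReLU adds nothing even to modal logic with Presburger quantifiers. For numerical queries we obtain a second, strictly stronger criterion. On bipartite classes, both criteria say that the second eigenvalue is bounded in terms of the diameter. In particular, ReLU has more Boolean power already on trees with two internal nodes.

## 1 Introduction

**Context.** MPLang [5] builds node queries from linear combinations, summation over neighbours, and activation functions. It captures GNNs that have linear layers alongside non-linear ones.

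Several results compare ReLU with *eventually constant* activations, such as truncated ReLU and the step function bool. Without linear layers, rational GNNs with truncated ReLU define the same Boolean queries as the Presburger modal logic $\mathcal L\text{-MP}^2$, and ReLU is strictly stronger [3] (see also [7]). Barceló et al. [1] showed that linear layers strengthen eventually constant activations, but that ReLU remains stronger for numerical queries. They later extended this separation to Boolean queries [2].

**Problem studied.** These separations use trees of unbounded depth [1] and dense graphs [2]. Moreover, the separating query of [1] becomes expressible with bool once the depth of the graphs is bounded [1, Section 6.2]. This suggests a question that, to our knowledge, has not been asked:

*On which classes of graphs is ReLU stronger than eventually constant activations?*

We answer it for all hereditary classes. The question is analogous to that of Elberfeld, Grohe and Tantau [4], who studied where first-order and monadic second-order logic coincide.

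**Our results.**

- *Boolean queries.* The two kinds of activation coincide exactly on the classes that we call *tame* (Theorem 3.2). There, ReLU collapses all the way to $\mathcal L\text{-MP}^2$. So if truncated ReLU without linear layers falls short of ReLU on a hereditary class, then linear layers, real coefficients and other eventually constant activations cannot close the gap.
- *Numerical queries.* They coincide exactly on the *strongly tame* classes (Theorem 5.2). The two criteria differ: stars with one extra edge separate the activations numerically, but not for Boolean queries.
- *Bipartite graphs.* Here both criteria are equivalent to a bound on the second eigenvalue in terms of the diameter (Corollary 5.3).

**Types of embeddings and queries.** A class restricts the underlying graph only, and nodes may carry arbitrary Boolean features. Our ReLU expressions have rational coefficients. The inexpressibility results hold against all eventually constant activations with real coefficients, and use three features.

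**Our techniques.** The collapse rests on Perron–Frobenius theory. On a near-biclique, every signal is, on each side, a multiple of one positive vector up to a bounded error, and ReLU preserves this form. Oono and Suzuki [8] used a related property of ReLU to study oversmoothing.

For the converse, a Ramsey argument finds a two-parameter obstruction in every non-tame class. This is in the tradition of forbidden-subgraph criteria for bounded eigenvalues [6]. A power series argument then limits the polynomials that linear message passing can compute on an obstruction, and ReLU exceeds this limit by masking parts of the graph.

**Organization of the paper.** Section 2 fixes notation. Sections 3 and 4 prove the two directions of the Boolean classification. Section 5 treats numerical queries, and Section 6 concludes. Two proofs are deferred to the appendix.

## 2 Preliminaries

*Graphs.* Graphs are finite, simple and undirected unless stated otherwise. We write $N(S)$ for the set of nodes with a neighbour in $S$, $\bar S$ for the complement of $S$, $1_S$ for its indicator, and $g|_S$ for $g\cdot 1_S$. The *$r$-ball* around $v$ is the subgraph induced by the nodes at distance at most $r$ from $v$. A class is *hereditary* if it is closed under induced subgraphs. A *colouring* gives each node a vector in $\{0,1\}^k$, for some $k$.

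*MPLang.* For a set $\Sigma$ of functions $\mathbb R\to\mathbb R$, the expressions of $\Sigma$-MPLang are
$$e::=1\mid P_i\mid \alpha e\mid e+e\mid \Diamond e\mid\sigma(e)\qquad(\alpha\in\mathbb R,\ \sigma\in\Sigma).$$
Here $P_i$ is the $i$-th feature and $(\Diamond e)(v)=\sum_{u\in N(v)}e(u)$. The *depth* of $e$ is the nesting depth of $\Diamond$. If it is at most $r$, then $e(v)$ can be computed in the $r$-ball around $v$.

A *ReLU expression* uses only ReLU and rational coefficients. ReLU expressions are closed under $\min$ and $\max$. After scaling by a positive integer, we may take their coefficients to be integers. An *EC expression* has real coefficients and uses any activations that are constant near $-\infty$ and constant near $+\infty$. An example of such an activation is bool, the indicator of $(0,\infty)$.

Two expressions are *numerically equivalent* on a class $\mathcal C$ if they agree on all colourings of all graphs in $\mathcal C$. They are *Boolean equivalent* on $\mathcal C$ if they are positive at the same nodes.

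*Formulas.* By a *formula* we mean one of $\mathcal L\text{-MP}^2$. This is a Boolean combination of features and of atoms $\sum_i\alpha_i\,\#\varphi_i>\delta$, where $\alpha_i,\delta\in\mathbb Q$ and $\#\varphi_i$ counts the neighbours satisfying the formula $\varphi_i$. Its depth is the nesting depth of such atoms. As a $\{0,1\}$-valued query, a formula can be written both as a ReLU expression and in rational bool-MPLang. A query with finitely many values is *definable* if each level set is defined by a formula.

Expressions and formulas take the same value at a node of $G$ as at its copies in the bipartite double cover $G\times K_2$.

## 3 Tame Classes

**Definition 3.1.** Let $d\ge1$. A graph $G$ is

- a *$d$-near-clique* if there is a set $C$ of nodes with $|N(v)\triangle C|\le d$ for $v\in C$, and $\deg v\le d$ for all other $v$;
- a *$d$-near-biclique* if it is bipartite with sides $V_0,V_1$, and there are $C_i\subseteq V_i$ with $|N(v)\triangle C_{1-i}|\le d$ for $v\in C_i$, and $\deg v\le d$ for all other $v$;
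- a *$d$-brush* if there is a set $Y$ of nodes that all have the same neighbourhood $K$, where $|K|\le d$ and $G-Y$ has maximum degree at most $d$.

A class is *tame* if for every $r$ there is a $d$ such that each connected member of diameter at most $r$ has one of these three shapes.

Graphs of maximum degree at most $d$ are $d$-near-cliques. The first two shapes are preserved by taking induced subgraphs.

**Theorem 3.2.** *The following are equivalent for a hereditary class $\mathcal C$.*

1. *$\mathcal C$ is tame.*
2. *Every ReLU expression is Boolean equivalent on $\mathcal C$ to a formula.*
3. *Every ReLU expression is Boolean equivalent on $\mathcal C$ to an EC expression.*

Clearly (2) implies (3). We prove (1)⇒(2) here and (3)⇒(1) in Section 4.

### 3.1 Near-cliques and near-bicliques

**Lemma 3.3.** *Let $G$ be a connected $d$-near-biclique with at least one edge and adjacency matrix $A$. Let $\phi>0$ be its Perron vector, rescaled on each side to have maximum $1$.*

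*(a) There is a $D$, depending only on $d$, such that $(A\phi)(v)\ge\deg(v)/D$ whenever $\deg v>D$.*

*(b) For each ReLU expression $e$ there is a $c$, depending only on $e$ and $d$, such that for every colouring there are reals $\alpha_0,\alpha_1$ with $|e-\alpha_i\phi|\le c$ on $V_i$.*

*Proof.* We have $A\phi=\mu_i\phi$ on $V_i$, where $\mu_0\mu_1$ is the square of the largest eigenvalue. Let $n_i=|C_i|$ and $s(f)=\sum_{v\in C_1}f(v)$. For $|f|\le1$,
$$|Af-s(f)1_{C_0}|\le d\quad\text{on }V_0.\tag{1}$$
We show on $V_0$ that (a) holds, and that $Af$ differs from a multiple of $\phi$ by an amount bounded in terms of $d$. The side $V_1$ is symmetric.

If $n_0=0$ or $n_1<16d(d+1)$, the degrees in $V_0$ are bounded and both claims are trivial. Otherwise there are at least $n_0n_1/2$ edges between $C_0$ and $C_1$. The Rayleigh quotient of $1_{C_0}/\sqrt{n_0}+1_{C_1}/\sqrt{n_1}$ then gives $\mu_0\mu_1\ge n_0n_1/4$. Since $\mu_1\le n_0+d$, we get $\mu_0\ge n_1/(4(d+1))$. Applying (1) to $\phi$ at its maximum on $V_0$ yields
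$$s(\phi)-d\ \ge\ \mu_0-2d\ \ge\ \frac{n_1}{8(d+1)}.$$
Nodes of $C_0$ have degree at most $2n_1$, so (a) follows from (1). Also by (1), $\bigl|Af-\frac{s(f)}{s(\phi)}\mu_0\phi\bigr|\le d+8d(d+1)$ on $V_0$.

Part (b) now follows by induction on $e$. The bound just proved handles $\Diamond$. For ReLU, use that it is $1$-Lipschitz and that $\mathrm{ReLU}(\alpha\phi)=\mathrm{ReLU}(\alpha)\phi$. ∎

**Proposition 3.4.** *For every $d$ and every ReLU expression $e$ of depth $n$, some formula of depth at most $n$ is Boolean equivalent to $e$ on all $d$-near-cliques and $d$-near-bicliques.*

*Proof.* The double cover of a $d$-near-clique is a $d$-near-biclique, so it suffices to treat connected near-bicliques. Assume integer coefficients, and let $[e]_T$ denote $e$ clipped to $[-T,T]$.

*Claim.* For all $e$ and $m$ there is an integer $T$ such that, at every node, $\Diamond e$ and $\Diamond[e]_T$ are equal, or both exceed $m$, or both are below $-m$.

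Take $T>c$. If the two sums differ at $v\in V_0$, some neighbour $u$ has $|e(u)|>T$, say $e(u)>T$. Then $\alpha_1>T-c$, so on $V_1$ both $e$ and $[e]_T$ are at least $(T-c)\phi-c$. If $\deg v\le D$, both sums are at least $T-cD$. Otherwise both are at least $\deg(v)\bigl((T-c)/D-c\bigr)$. A large $T$ proves the claim.

Now use induction on $n$. Fix the colour of $v$, and the signs at $v$ of the arguments of those ReLUs that are not in the scope of a $\Diamond$. Then $e(v)$ equals a constant plus $(\Diamond e')(v)$, where $e'$ has depth below $n$ (the second term is absent if $n=0$). The same holds for each of these arguments, working from the inside out. So $e>0$ is a Boolean combination of features and conditions $\Diamond e'>m$.

By the claim, we may replace $e'$ by $[e']_T$. By induction, the level sets of $[e']_T$ have formulas of depth below $n$. Hence each condition is an atom. ∎

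### 3.2 Brushes

Brushes need not be bipartite, and large values of opposite signs can then cancel. We compute with such values symbolically.

Call a $d$-brush *large* if it has a node of degree above $2d$. In a large brush, we take $Y$ to contain all nodes with neighbourhood $K$. Let $n_\gamma$ count the nodes of colour $\gamma$ in $Y$, and let $s=\sum_\gamma n_\gamma$. Let $\mathcal P$ be the set of polynomials $\sum_js^j\ell_j$, where each $\ell_j$ is an integer affine form in $\mathbf n=(n_\gamma)_\gamma$.

**Lemma 3.5.** *Let $e$ be a ReLU expression with integer coefficients. On large $d$-brushes there is a definable map $v\mapsto\pi_v$ into a finite subset of $\mathcal P$ with $e(v)=\pi_v(\mathbf n)$. The sets $K$ and $Y$ and the query $e>0$ are also definable there. The depth of these formulas is bounded in terms of $e$ alone.*

The proof is in Appendix A.

### 3.3 Proof of Theorem 3.2, (1)⇒(2)

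Let $e$ have depth $n$, and let $R\ge n+3$ bound the depths in Lemma 3.5. Take $d$ from tameness for diameter $2R$, and put $d'=2d^2+3d$.

Call a node *light* if it has degree at most $d$ and all its neighbours have degree above $d$. Let $\theta$ say that some node $u$ within distance $n$ has more than $2d'$ neighbours, all but at most $d$ of them light. All formulas involved have depth at most $R$. So we may evaluate them at $v$ in the $R$-ball $G_v\in\mathcal C$, which has one of the three shapes.

*If $\theta$ holds at $v$, then $G_v$ is a large $d'$-brush.* It is not a $d$-near-clique, since then no node of $C$ would be light. Suppose it is a $d$-near-biclique, with $u\in C_0$. All but $2d$ nodes of $C_1$ are light, so $|C_0|\le2d$. At most $2d^2$ nodes of $C_1$ miss a node of $C_0$. Hence all but $2d^2+2d$ nodes of $C_1$ have neighbourhood exactly $C_0$, and deleting them leaves maximum degree at most $d'$.

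*If $\theta$ fails at $v$, then the $n$-ball around $v$ is a $2d'$-near-clique or $2d'$-near-biclique.* This is clear unless $G_v$ is a $d$-brush. In that case, any node of degree above $2d'$ within distance $n$ would witness $\theta$.

So we use the formula of Lemma 3.5 where $\theta$ holds, and that of Proposition 3.4 elsewhere. ∎

## 4 Beyond Tame Classes

### 4.1 Obstructions

A *template* is a connected graph $H$ with two distinguished nodes $X\ne Y$, each of which may carry a loop. A looped node is its own neighbour, and a template with a loop is not bipartite. The graph $H[x,y]$ replaces $X$ by $x$ copies and $Y$ by $y$ copies. The copies inherit all adjacencies, so those of a looped node form a clique.

An *obstruction* is a family of graphs, indexed by $x,y\ge1$, of one of three types.

- **O1.** The graphs $H[x,y]$ for a template with $N(X)\ne N(Y)$, other than a bipartite template in which $X$ and $Y$ are adjacent.
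- **O2.** A centre joined to a set $Y$ of $y$ leaves, and to a set $X$ of $x$ nodes that induce a perfect matching ($x$ even).
- **O3.** The graphs $H[x,y]$ for a loopless non-bipartite template with $N(X)=N(Y)$, with a private leaf attached to each copy of $X$. These leaves form the set $Z$.

**Proposition 4.1.** *Every hereditary class $\mathcal C$ that is not tame contains an obstruction.*

*Proof.* Choose $r$ and connected graphs $G_n\in\mathcal C$ of diameter at most $r$ that have none of the three shapes for $d=n$. Let $G$ be a non-principal ultraproduct of the $G_n$. It is $\aleph_1$-saturated and has diameter at most $r$, and its finite induced subgraphs lie in $\mathcal C$. If $G$ is bipartite, its sides are first-order definable with a parameter.

Suppose $\mathcal C$ contains no obstruction. We show that $G$ has one of the three shapes for a finite $d$, with witness sets that are first-order definable with parameters. By Łoś's theorem, this contradicts the choice of the $G_n$. We first prove:

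(∗) *If $S\subseteq N(u)$ and $T\subseteq N(v)\setminus N(u)$ are infinite, then $G$ is bipartite, and there are arbitrarily large complete bipartite graphs between $S$ and $T$.*

Take a finite connected set $F\ni u,v$ that contains an odd cycle if $G$ has one. By Ramsey's theorem, shrink each of $S,T$ to an infinite clique or independent set outside $F$ whose nodes all have the same neighbours in $F$. By the bipartite Ramsey theorem, $S$ and $T$ have arbitrarily large subsets that are completely joined, or arbitrarily large subsets with no edges between them. This gives a template on $F\cup\{X,Y\}$ with all $H[x,y]$ in $\mathcal C$ and $u\in N(X)\setminus N(Y)$. It is not of type O1, which proves (∗).

Call a node of infinite degree a *hub*, and let $K$ be the set of hubs. If $K=\emptyset$, the degrees are bounded by saturation and we are done. Call two nodes *aligned* if $G$ is not bipartite or they lie on the same side. By (∗), aligned hubs $u,v$ have $N(u)\triangle N(v)$ finite. By saturation, there is then a $d$ that bounds both the degrees of non-hubs and $|N(u)\triangle N(v)|$ for aligned hubs. In particular, $K$ is definable. The pigeonhole principle now gives:

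(†) *If $u$ is a hub and $L$ is an infinite set of hubs aligned with $u$, then all but at most $d$ nodes of $N(u)$ have infinitely many neighbours in $L$.*

*Case 1: $G$ is bipartite.* Suppose only one side contains hubs. Then $K$ is finite by (†), and $G$ is a near-biclique with $C_0=K$ and $C_1=N(u)$, for any hub $u$.

Otherwise let $K_i=K\cap V_i$ and pick $u_i\in K_i$. The set $N(u_1)\setminus K_0$ is finite, by (∗) with $S=N(u_0)$, because its nodes have bounded degree. The set $K_0\setminus N(u_1)$ is finite too. If it were not, (†) would give a hub $w\in V_1$ with $N(w)\setminus N(u_1)$ infinite. By symmetry, $G$ is a near-biclique with $C_i=K_i$.

*Case 2: $G$ is not bipartite and $K$ is infinite.* Fix a hub $u$. By (†), $N(u)\setminus K$ is finite. As in Case 1, (†) also shows that $K\setminus N(u)$ is finite. So $G$ is a near-clique with $C=K$.

*Case 3: $G$ is not bipartite and $K$ is finite.* Let $Y_0$ be the set of non-hubs adjacent to all hubs. Only finitely many other nodes have a neighbour in $K$. If all but finitely many nodes of $Y_0$ have neighbourhood exactly $K$, then $G$ is a brush.

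Otherwise, take a finite connected set $F\supseteq K$ containing an odd cycle. Since $G-K$ has bounded degree, there is an infinite induced matching of edges $y_iz_i$ outside $F$, with $y_i\in Y_0$ and with no edges to $F\setminus K$. We may assume that all $z_i$ lie in $Y_0$, or that none has a neighbour in $K$. Use some of these edges in full, and only the ends $y_i$ of others. Together with one hub, the first alternative gives O2. Together with $F$, the second gives O3. Both are excluded. ∎

### 4.2 What EC expressions can see on an obstruction

Fix an obstruction. Its *blocks* are the sets $X$ and $Y$, the set $Z$ if present, and the remaining single nodes. On functions that are constant on blocks, $\Diamond$ acts as the matrix
$$M=B+x\,\mathbf u'\mathbf e_X^{\top}+y\,\mathbf u\,\mathbf e_Y^{\top}.$$
Here $B$ is constant, $\mathbf e_X,\mathbf e_Y$ are unit vectors, and $\mathbf u=1_U$ for $U=N(Y)$. We have $\mathbf u'=1_{N(X)}$ in type O1, and $\mathbf u'=\mathbf u$ otherwise. Let $\varepsilon=1$ if $Y$ is looped, and $\varepsilon=0$ otherwise. Let $\kappa(x)=1$ if $Y$ is looped, and otherwise let $\kappa(x)$ be the degree of a node in $Y$.

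The next lemma says that in a linear combination of walk counts, the degree in $y$ nearly determines the accompanying degree in $x$, however much cancellation takes place.

**Lemma 4.2.** *There is a constant $\Gamma$ with the following property. Let $v$ be a block, $\mathbf f\in\{\mathbf u,\mathbf u'\}$, and $\psi$ a real polynomial. If $(\psi(M)\mathbf f)_v$ is non-zero, with degree $m$ in $y$ and leading coefficient $c(x)$, then $|\deg c-m\deg\kappa|\le\Gamma$.*

The proof is in Appendix B.

*Test graphs.* Fix an integer $J\ge1$ and a block $W$, which is either $Y$ or, in type O1, $X$. For large even $t$, put
$$x=t^4,\qquad y=2^t,\qquad b=t^{4J+2}.$$
One feature marks $Y$. We colour $b$ nodes of $Y$ blue, and $a$ non-blue nodes of $W$ red. The graph $G_t^-$ has $a=t$, and the graph $G_t^+$ has $a=t^3$. "Eventually" means for all large even $t$. We have
$$(\Diamond+\varepsilon I)\,\mathsf{blue}=b\,\mathbf u,\qquad(\Diamond+\varepsilon' I)\,\mathsf{red}=a\,1_{N(W)},\tag{2}$$
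where $\varepsilon'$ indicates a loop at $W$.

**Lemma 4.3.** *Let $J>2\Gamma$. At the nodes of a given block that are neither red nor blue, every EC expression eventually has the same sign in $G_t^-$ and $G_t^+$.*

*Proof.* Split the red and the blue nodes off their blocks, and call the resulting parts *cells*. Consider first a query $\sum_j\Diamond^jf_j$, where each $f_j$ assigns a fixed real to each cell. By (2), its value on a cell is a polynomial
$$Q_0(x,y)+aQ_1(x,y)+bQ_2(x,y),$$
where $Q_1$ and $Q_2$ are as in Lemma 4.2.

Suppose this polynomial is not constant. Let $m$ be its degree in $y$, and let $c_i(x)$ be the coefficient of $y^m$ in $Q_i$. Those of $c_0$, $ac_1$, $bc_2$ that are non-zero have the following degrees in $t$:
$$4\deg c_0,\qquad 4\deg c_1+1\ \text{ or }\ 4\deg c_1+3,\qquad 4\deg c_2+4J+2.$$
These are distinct. Their order is the same for both values of $a$ unless $\deg c_1=\deg c_2+J$, which Lemma 4.2 excludes. So on each cell the value is either one fixed constant, or tends to the same infinity along both sequences.

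An eventually constant activation therefore eventually turns such a query into a fixed real on each cell, the same for both sequences. By induction, every EC expression eventually equals one query $\sum_j\Diamond^jf_j$ on both sequences. ∎

### 4.3 What ReLU can see on an obstruction

**Lemma 4.4.** *Every obstruction contains an obstruction for which, with a suitable $W$, the following holds for arbitrarily large $J$. Some ReLU expression is, on some block, eventually negative in $G_t^-$ and positive in $G_t^+$.*

*Proof.* By (2), the queries $a1_{N(W)}$ and $b\mathbf u$ are available, and so is $y\mathbf u=(\Diamond+\varepsilon I)1_Y$. If $g\ge0$ is polynomially bounded in $t$, then eventually
$$g|_U=\min(g,y\mathbf u),\qquad g|_{\bar U}=g-g|_U.$$
In all cases but the last, we compute $a\,r(x)$ on a block in $U$, where $r$ is a polynomial with positive leading coefficient and arbitrarily large degree. Taking $J=\deg r$ and subtracting $b\mathbf u$ then proves the lemma.

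*O1, with $X,Y$ non-adjacent.* Swapping $X$ and $Y$ if necessary, assume $N(X)\not\subseteq U$. Take $W=X$, $g_0=(a\mathbf u')|_{\bar U}$ and $g_{j+1}=(\Diamond g_j)|_{\bar U}$. These signals stay in the component of $X$ in $H-U$. This component avoids $Y$ and has an edge or loop at $X$. On a block of $U$ adjacent to it, $\Diamond g_j=a\,r_j(x)$, where the $r_j$ count walks and have unbounded degree.

*O1, with $X,Y$ adjacent and one loop.* Let the loop be at $X$, and delete all other nodes, so that $U=\{X\}$. Take $W=Y$. Iterating $g\mapsto(\Diamond g)|_U$ from $a\mathbf u$ gives $a(x-1)^j1_X$.

*O1, with $X,Y$ adjacent and two loops.* We may assume that some node $q$ lies in $N(X)\setminus N(Y)$, and keep only $q,X,Y$. Take $W=X$. Iterating $g\mapsto(\Diamond^2g)|_{\bar U}$ from $(a\mathbf u')|_{\bar U}=a1_q$ gives $ax^j1_q$. One more $\Diamond$ moves this value to $X\in U$.

*O2.* Take $W=Y$. For $g=s\mathbf u$ with $s\ge0$, we have $\min(\Diamond g,\Diamond^2g)=s1_X$ and $(\Diamond-I)(s1_X)=xs\mathbf u$. Iteration gives $ax^j\mathbf u$.

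*Gates.* In the remaining cases, the graph $H$ of blocks is loopless and not bipartite, and we take $W=Y$. Call a set $T$ of blocks a *gate* if, for every $k$, some ReLU expression in the feature $1_Y$ is eventually $0$ outside $T$ and at least $y^k$ on $T$. Using $\min$, we can restrict any non-negative expression to a gate.

Let $h_j=\Diamond^j1_Y$. The $y$-degree of $h_j(v)$ is the largest number of steps into $Y$ on a walk of length $j$ from $v$ to $Y$ in $H$. It tends to infinity with $j$, so the set of all blocks is a gate. Gates are closed under intersection (by $\min$), under $N(\cdot)$ (by $\Diamond$), and under complement (by ReLU of a difference). Thus they form a Boolean algebra.

For large even $j$, let $S_j$ be the set of blocks where $h_j/h_{j-1}\to\infty$ as $t\to\infty$. Elsewhere this ratio is bounded by some integer $k_j$. So $\mathrm{ReLU}(h_j-k_jh_{j-1})$ eventually vanishes outside $S_j$ and is at least $h_j/2$ on $S_j$. Some set $S$ equals $S_j$ for infinitely many $j$, and this $S$ is a gate.

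Let $\rho(v)$ be the length of a shortest non-empty walk from $v$ to $Y$. For large $j$,
$$\deg_yh_j(v)\le\lfloor(j-\rho(v))/2\rfloor+1,\quad\text{with equality if }j\equiv\rho(v)\pmod 2.\tag{3}$$
So $S$ contains all blocks at even distance from $Y$. If the leading coefficients in $y$ do not depend on $x$, it contains no others.

*O3.* Let $\ell$ be least such that some edge has both ends at distance $\ell$ from $Y$. Keep only $X,Y,Z$ and a shortest path to $Y$ from each end of this edge. These paths avoid $X$ and $Z$.

A walk that enters $X$ from $U$ can be given more steps into $Y$: from then on, replace $X$ by $Y$, and $Z$ by a fixed node of $U$. So the leading coefficients do not depend on $x$, and $S$ is exactly the set of blocks at even distance from $Y$.

The two ends of the chosen edge therefore form the gate $(S\cap N(S))\cup(\bar S\cap N(\bar S))$. The blocks at distance $\ell$ from this gate are $X$ and $Y$, and the only block at distance $\ell+1$ is $Z$. Hence $\{Z\}$, $\{X\}=N(Z)$ and $\{Y\}$ are gates. Let $T$ be the complement of $\{Y\}$. Applying $g\mapsto(\Diamond g)|_T$ to $a\mathbf u$ a total of $2j$ times gives $a\,r(x)$ on a block of $U$, with $\deg r\ge j$.

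*O1, with $X,Y$ adjacent and no loops.* For even $j$, the polynomial $h_{j-1}(X)$ contains the monomial $x^{j/2-1}y^{j/2}$. The polynomial $h_j(X)$ has $y$-degree at most $j/2$. Its total degree is below $j$, because an even walk from $X$ to $Y$ must leave $\{X,Y\}$. So $X\notin S$, and $X,Y$ lie in different atoms $[X],[Y]$ of the algebra of gates.

We claim that some gate $T$ contains exactly one of $X,Y$ together with a neighbour of that block. Otherwise the complements of $[Y]$ and $[X]$ show that $N(X)\subseteq[Y]$ and $N(Y)\subseteq[X]$. The blocks with all neighbours in $[Y]$ form a gate, so $N([X])\subseteq[Y]$. Likewise $N([Y])\subseteq[X]$. Then the connected graph $H$ is bipartite, a contradiction.

If $X\in T$, apply $g\mapsto(\Diamond g)|_T$ to $(a\mathbf u)|_T$ a total of $2j$ times. This gives $a\,r(x)$ on $X\in U$, with $\deg r\ge j$.

If $Y\in T$, apply the same map $2j+1$ times to $(b\mathbf u)|_T$. The resulting value on $Y$ is $\Theta(by^j)$, whereas that of $\Diamond^{2j+1}(a\mathbf u)$ is $\Theta(ax^{j+1}y^j)$. Subtracting the former from the latter works for $J=j+1$. ∎

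Proposition 4.1 and Lemmas 4.3 and 4.4 prove (3)⇒(1), which completes the proof of Theorem 3.2.

### 4.4 Comparison with earlier separations

Applied to the class of all graphs, Theorem 3.2 gives the separation of [2], with three features where [2] needs one. The graphs of [2] have minimum degree linear in their order. Here the template $X-p-q-Y$ already suffices, and its graphs are double stars.

The observation that eventually constant activations become constant on diverging polynomial arguments, used in Lemma 4.3, is from [2]. That paper then relies on the symmetries of one purpose-built family. Lemma 4.2 replaces these symmetries and applies to every obstruction. Multiplication by repeated aggregation and masking also appears in [9], mainly for mean aggregation.

## 5 Numerical Queries

**Definition 5.1.** A *$d$-book* is the join of a clique of at most $d$ nodes with an independent set. A class is *strongly tame* if it satisfies Definition 3.1 with $d$-books in place of $d$-brushes.

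Books are brushes, so strongly tame classes are tame.

**Theorem 5.2.** *The following are equivalent for a hereditary class $\mathcal C$.*

1. *$\mathcal C$ is strongly tame.*
2. *Every ReLU expression is numerically equivalent on $\mathcal C$ to a rational bool-MPLang expression.*
3. *Every ReLU expression is numerically equivalent on $\mathcal C$ to an EC expression.*

Again, (2)⇒(3) is immediate.

### 5.1 Proof of (1)⇒(2)

Call a query *flat* if on $\mathcal C$ it equals $\sum_{j\le L}\Diamond^jf_j$, where each $f_j$ is a rational linear combination of formulas. Flat queries are closed under rational linear combinations, under $\Diamond$, and under multiplication by formulas that are constant on components. We show that they are closed under ReLU.

Let $e=\sum_{j\le L}\Diamond^jf_j$, where $L$ also bounds the depth of the $f_j$. It suffices to find a flat $g$ such that $\mathrm{ReLU}(e)-g$ is bounded on $\mathcal C$. Indeed, this difference is then a ReLU expression with finitely many values, and its level sets are definable by Theorem 3.2.

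Put $R=6L+4$, and take $d$ from strong tameness for diameter $2R$. Let $\beta$ say that some node within distance $2$ has degree above $3d$, a neighbour of degree above $3d$, and more than $d$ neighbours of degree at most $d$. This is impossible in $d$-near-cliques and $d$-near-bicliques. So $\beta$ holds only on components that are books with a node of degree above $3d$, and it is constant on components. Where $\beta$ fails, the $R$-ball is a $3d$-near-clique or a $3d$-near-biclique. We construct $g$ separately in the two cases.

*Where $\beta$ holds.* The book is a large brush with clique $K$. The values of a ReLU expression vary by a bounded amount within $Y$ and within $K$. This follows by induction, using $(\Diamond f)(u)-(\Diamond f)(u')=f(u')-f(u)$ for $u,u'\in K$.

After scaling, apply Lemma 3.5 to $\mathrm{ReLU}(e)$. Let $\pi_K$ and $\pi_Y$ be the first polynomials, in a fixed order, that occur on $K$ and on $Y$. These polynomials and $|K|$ are definable throughout the component. Put $g=\pi_K(\mathbf n)1_K+\pi_Y(\mathbf n)1_Y$. It is flat because, writing $Y_\gamma$ for the nodes of colour $\gamma$ in $Y$,
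$$\Diamond1_{Y_\gamma}=n_\gamma1_K,\qquad\Diamond1_Y=s1_K,\qquad\bigl(\Diamond-(|K|-1)I\bigr)1_K=|K|\,1_Y.$$

*Where $\beta$ fails.* Let $c$ be an integer that exceeds both $\sum_j(9d)^j\max|f_j|$ and the constant of Lemma 3.3(b) for $e$ and $3d$. Let $\chi_j$ say that some walk of length exactly $2L+4+j$ leads to a node with $e>c$. By Theorem 3.2, $\chi_j$ is definable on $\mathcal C$. Put $g=\sum_j\Diamond^j(\chi_jf_j)$.

The value $g(v)$ depends only on the $R$-ball and is preserved in the double cover. So we may compute it in a connected $3d$-near-biclique with $v\in V_0$. Call a node *heavy* if its degree exceeds $9d$. Any two heavy nodes are at distance at most $3$. At a node with no heavy node within distance $L$, both $|e|$ and $|g|$ are at most $c$. So let $v$ be within distance $L$ of a heavy node.

If $e\le c$ on $V_0$, then $g(v)=0$ by parity, and $\mathrm{ReLU}(e)(v)\le c$. Otherwise $e(u)>c$ for some $u\in V_0$. Then $u$ is at even distance at most $2L+3$ from $v$. So $\chi_j$ holds at the end of every walk of length $j$ from $v$, and $g(v)=e(v)$. Moreover $\alpha_0>0$ in Lemma 3.3(b), so $e(v)\ge-c$. In every case, $|\mathrm{ReLU}(e)-g|\le2c$ at $v$. ∎

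### 5.2 Proof of (3)⇒(1)

Assume (3). Then $\mathcal C$ is tame by Theorem 3.2. Suppose it is not strongly tame. Connected bipartite brushes are near-bicliques. So for some $r$ and $d$, the class contains non-bipartite $d$-brushes of diameter at most $r$, with $|Y|$ unbounded, that are not books. In these graphs, $G-Y$ has bounded size.

Hence there is a connected, non-bipartite, non-complete graph $H$ with a node $Y$ such that:

- no other node of $H$ has the neighbourhood $U=N(Y)$;
- $\mathcal C$ contains every graph $H[y]$ obtained by replacing $Y$ with $y$ independent copies.

Mark these copies with a feature, and let $y\to\infty$. We derive two properties, (I) and (II). By heredity, they also hold for every connected non-bipartite induced subgraph of $H$ containing $Y$.

Now $M=B+y\mathbf u\mathbf e_Y^\top$. As in Lemma 4.3, every EC expression eventually equals $\sum_jM^jf_j$ for constant vectors $f_j$. This is a constant vector plus $y\,\psi(M)\mathbf u$, for a real polynomial $\psi$. By induction on $k$, there are constants $c_k$ with
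$$M^{2k}\mathbf u=y^k|U|^k\mathbf u+O(y^{k-1}),\qquad M^{2k+1}\mathbf u=y^k\bigl(|U|^kB\mathbf u+c_k\mathbf u\bigr)+O(y^{k-1}).$$
Since $\mathbf u_Y=0\ne(B\mathbf u)_Y$, the leading terms cannot cancel. So (3) gives:

(I) *Every ReLU expression is eventually a constant vector, or a polynomial vector whose leading coefficient lies in the span of $\mathbf u$ and $B\mathbf u$. If this coefficient vanishes at $Y$, it is a multiple of $\mathbf u$.*

The discussion of gates in Lemma 4.4 applies without $X$, so the set $S$ of nodes at even distance from $Y$ is a gate. Three disjoint non-empty gates would give three independent leading coefficients. So by (I), the atoms are $S$ and $\bar S$. The gate $(S\cap N(S))\cup(\bar S\cap N(\bar S))$ is non-empty and avoids $Y$, so it equals $\bar S$. That is:

(II) *A node has a neighbour at its own distance from $Y$ if and only if this distance is odd.*

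In particular, $U$ contains an edge. If $U$ is not a clique, keep only $Y$ and three nodes of $U$ that span both an edge and a non-edge. Then $\min(\Diamond(y\mathbf u),2y\mathbf u)$ vanishes at $Y$, and on $U$ it equals $y$ times the degree within $U$. These degrees are not all equal, contradicting (I). So $U$ is a clique.

As $H$ is not complete, some $w\notin U\cup\{Y\}$ has a neighbour $p\in U$. Suppose $w$ has a non-neighbour $q\in U$, and keep only $p,q,w,Y$. The values of $g=(\Diamond-I)\Diamond(\Diamond-I)(y\mathbf u)$ on these four blocks are $-y$, $y$, $2y^2+y$ and $4y^2+y$. So $\mathrm{ReLU}(-g)=y1_p$, contradicting (I).

Thus $w$ is adjacent to all of $U$. Since $N(w)\ne U$, it has a neighbour $w'\notin U$. Keep only $Y,w,w'$ and two nodes of $U$. Either $w$ and $w'$ are both at distance $2$ from $Y$, or $w'$ is the only node at distance $3$. Both alternatives contradict (II). ∎

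### 5.3 Bipartite classes

**Corollary 5.3.** *For a hereditary class of bipartite graphs, the conditions of Theorems 3.2 and 5.2 are all equivalent. They hold if and only if the second largest adjacency eigenvalue $\lambda_2$ of the connected members is bounded by a function of their diameter.*

*Proof.* Connected bipartite brushes are near-bicliques, so tame and strongly tame coincide. For each of the three shapes, the adjacency matrix is the sum of a matrix with at most one positive eigenvalue and a symmetric matrix with absolute row sums at most $d$. By Weyl's inequality, $\lambda_2\le d$.

A non-tame bipartite class contains an obstruction of type O1, with $X,Y$ loopless and non-adjacent. The vectors $\mathbf u,\mathbf u'$ are then linearly independent. In $H[x,x]$, the edges at $X\cup Y$ therefore form a graph with two positive eigenvalues of order $\sqrt x$. There are boundedly many other edges. So $\lambda_2\to\infty$ while the diameter stays bounded. ∎

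## 6 Conclusion and Open Problems

The advantage of ReLU requires neither depth nor density. Two nearby nodes of large degree with very different neighbourhoods can already produce it. The table applies our theorems to the hereditary closures of some familiar families.

| Graphs | ReLU stronger for Boolean queries | ReLU stronger for numerical queries |
|---|---|---|
| bounded degree; cliques; complete bipartite graphs; subdivided stars | no | no |
| stars with one extra edge | no | yes |
| double stars; friendship graphs; complete split graphs; complete tripartite graphs | yes | yes |

Three questions remain. Does one Boolean feature suffice for the separation on every non-tame class? Do linear layers add Boolean power to truncated ReLU on every non-tame class? And how does the classification change if the ReLU expressions may have irrational coefficients?

## A Deferred Proof for Section 3

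*Proof of Lemma 3.5.* In a large brush $|Y|>d$, so $K$ is the set of nodes of degree above $d$. A node $v$ lies in $Y$ exactly if it is not isolated, all its neighbours lie in $K$, and no walk of length $2$ leads from $v$ to a node with more neighbours in $K$. As $|K|\le d$, both sets are definable with constant depth.

Next, for $\pi=\sum_{j\le m}s^j\ell_j\in\mathcal P$ and $s\ge1$, the condition $\pi(\mathbf n)>0$ is a Boolean combination of linear inequalities in $\mathbf n$. We use induction on $m$, the case $m=0$ being trivial. For some constant $c$, the terms with $j<m$ sum to at most $cs^m$ in absolute value. If $|\ell_m|>c$, then $\pi$ has the sign of $\ell_m$. Otherwise $\ell_m$ equals one of finitely many integers $i$. We then replace $s^m\ell_m$ by $s^{m-1}\cdot is$, which lowers $m$.

At a node of $K$, linear inequalities in $\mathbf n$ are atoms. So nodes within a fixed distance of $K$ can test the sign of any fixed $\pi\in\mathcal P$.

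We construct $\pi_v$ by induction on $e$, with two invariants:

- $\pi_v$ is constant if the distance from $v$ to $K$ exceeds the depth of $e$;
- $\pi_v-\pi_w$ is constant for all $v,w\in Y$.

The base cases and linear combinations are immediate.

For $\Diamond e$, a node outside $K$ adds the polynomials of its at most $d$ neighbours. All nodes of $Y$ obtain the same sum. A node of $K$ adds the polynomials of its at most $d$ neighbours outside $Y$, and the contribution of $Y$. Nodes of $Y$ with the same colour $\gamma$ are exchanged by automorphisms. So they carry one polynomial $\pi+\delta_\gamma$, where $\pi$ is the first polynomial occurring on $Y$ in a fixed order and $\delta_\gamma\in\mathbb Z$. The contribution of $Y$ is $s\pi+\sum_\gamma\delta_\gamma n_\gamma\in\mathcal P$. There are finitely many possible sums, and formulas distinguish them.

For $\mathrm{ReLU}(e)$, each node finds the sign of $e(v)$, which is possible by the first invariant. It keeps $\pi_v$ if the sign is positive, and takes $0$ otherwise. There is one exception, when $e$ has both positive and non-positive values on $Y$. Nodes of $Y$ can detect this in two steps. By the second invariant, all values on $Y$ are then bounded by a constant depending only on $e$ and $d$. Each node of $Y$ finds its value by sign tests, and takes the constant polynomial $\mathrm{ReLU}(e(v))$.

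Each step increases the depth of the formulas by an amount independent of $d$. A final sign test defines $e>0$. ∎

## B Deferred Proof for Section 4

*Proof of Lemma 4.2.* Fix $v$ and $\mathbf f$; there are finitely many choices. Constants below do not depend on $\psi$. The *order* of a power series is its least exponent.

*Generating functions.* Put $\mathbf R=(I-zB)^{-1}$, $\beta=z(\mathbf R\mathbf u')_X$ and $\xi=x/(1-x\beta)$. The rank-one update formula gives
$$\mathbf R':=(I-zB-zx\,\mathbf u'\mathbf e_X^\top)^{-1}=\mathbf R+\xi z\,\mathbf R\mathbf u'\mathbf e_X^\top\mathbf R.$$
A second application gives
$$\sum_jz^j(M^j\mathbf f)_v=F_0+\sum_{i\ge0}y^{i+1}FE^i,$$
where
$$F_0=(\mathbf R'\mathbf f)_v,\qquad F=z(\mathbf R'\mathbf u)_v(\mathbf R'\mathbf f)_Y,\qquad E=z(\mathbf R'\mathbf u)_Y.$$
Substituting for $\mathbf R'$, we obtain
$$F_0=\alpha_0+\alpha_1\xi,\qquad E=\gamma+\eta\xi,\qquad F=\varphi_0+\varphi_1\xi+\varphi_2\xi^2,\qquad\varphi_2=\alpha_1\eta,$$
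with $\alpha_k,\gamma,\eta,\varphi_k\in\mathbb R[[z]]$.

Let $\omega_j(x)$ count the walks of length $j$ in the obstruction graph that avoid $Y$ and have both ends adjacent to $Y$. Then
$$E=\frac{\varepsilon z+\sum_j\omega_j(x)z^{j+2}}{1+\varepsilon z}=\kappa(x)z^{2-\varepsilon}+\cdots.$$
By connectivity, some $\omega_j$ depends on $x$, and some $(M^j\mathbf f)_v$ depends on $y$. Hence $\eta\ne0$ and $F\ne0$.

Let $\Lambda$ be the linear functional on power series that sends $z^j$ to the $j$-th coefficient of $\psi$. It vanishes on all series of order above $\deg\psi$. The polynomial in question is
$$Q=\Lambda(F_0)+\sum_{i\ge0}y^{i+1}\Lambda(FE^i).$$
Let $\nu$ be the order of $F$. Call a real $x_0>0$ *generic* if $F(x_0)$ also has order $\nu$; only finitely many are not. Fix a generic $x_0$, and put $w=E(x_0)/\kappa(x_0)=z^{2-\varepsilon}+\cdots$.

*Case 1: $E\in\mathbb R[x][[w]]$.* The coefficients of $x$ and $x^2$ in $E$ are $\eta$ and $\eta\beta$. So $\eta\in\mathbb R[[w]]$ and $\beta\in w\mathbb R[[w]]$. In $\mathbb R[x][[w]]$ we thus have $\xi=x+O(w)$ and $E=\kappa w+O(w^2)$.

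Suppose that $\Lambda(\varphi_kw^\ell)\ne0$ for some $k$ and some $\ell\ge0$, and take $\ell$ maximal. Then $m=\ell+1$ and
$$c=\kappa^\ell\sum_{k\le2}\Lambda(\varphi_kw^\ell)\,x^k,$$
which has the required degree.

Otherwise $m=0$ and $Q=\Lambda(\alpha_0)+\sum_jx^{j+1}\Lambda(\alpha_1\beta^j)$. If $j$ is at least the order of $\eta$, then $\alpha_1\beta^j\in\varphi_2\mathbb R[[w]]$, on which $\Lambda$ vanishes. So $\deg Q$ is at most the order of $\eta$.

*Case 2: $E\notin\mathbb R[x][[w]]$.* Then $\varepsilon=0$, since otherwise $\mathbb R[[w]]=\mathbb R[[z]]$. We show that $\deg\psi\le2m+O(1)$. Use $\tau=\sqrt w=z+\cdots$ as the variable, and choose a generic $x_1$ such that $E(x_1)$ is not even in $\tau$. Write
$$E(x_1)=h(1+\theta),\qquad F(x_1)=F(x_0)\,h'(1+\theta'),$$
where $h,h'$ are even of orders $2$ and $0$, and $\theta\ne0$ and $\theta'$ are odd.

Let $\mu$ be the smaller of the orders of $\theta$ and $\theta'$; it is odd. The coefficient of $\tau^\mu$ in $(1+\theta')(1+\theta)^i$ is a non-zero affine function of $i$. So there is an $i_0$ such that, for all $i\ge i_0$, the odd part of this product has order exactly $\mu$.

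For $i\ge m$ we have $\Lambda(FE^i)=0$. Setting $x=x_0$ shows that $\Lambda$ vanishes on $F(x_0)w^m\mathbb R[[w]]$. This space contains a series of order $\nu+2i$ for every $i\ge m$. Setting $x=x_1$ and subtracting the contribution of the even part shows that $\Lambda$ also vanishes on a series of order $\nu+2i+\mu$, for every $i\ge\max(m,i_0)$.

Thus $\Lambda$ vanishes on a series of every order $j\ge\nu+\mu+2\max(m,i_0)$. It cannot vanish on a series of order exactly $\deg\psi$. So $\deg\psi\le2m+\Gamma_0$ for a constant $\Gamma_0$.

If $m=0$, this gives $\deg c\le\Gamma_0$. Otherwise $c=\Lambda(FE^{m-1})$. Write $E=\kappa z^2(1+\tilde E)$ with $\tilde E\in z\,\mathbb R(x)[[z]]$. By the binomial theorem, $c/\kappa^{m-1}$ is a real linear combination of the coefficients of $z^0,\dots,z^{\Gamma_0+2}$ in the series $F\tilde E^j$ with $j\le\Gamma_0+2$. These coefficients span a fixed finite-dimensional space of rational functions. On its non-zero elements, the degree of the numerator minus that of the denominator takes finitely many values. Hence $\deg c-m\deg\kappa$ is bounded. ∎
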